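# NECESSARY TRAVEL: METRIC-PATH DISCRETE FLOWS CAN DO WHAT NO TOKENWISE DIFFUSION CAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A metric-path discrete flow model may rewrite a token many times before it settles. This is presented as an advantage over autoregressive and masked models, yet the resulting travel is also a cost that samplers try to minimize. We show what the travel can buy. Our key observation is that a metric path can *forget*: a property of the data that is visible at one noise level can be invisible at a lower one. This happens for every codebook with more than $3^m$ codes in $\mathbb R^m$. Assuming one-way permutations, we construct for every forgetting codebook a distribution whose metric-path denoiser has polynomial size, while no polynomial-size network fits any tokenwise diffusion for it. The lower bound covers masked, uniform and Gaussian noise, and autoregression in any adaptive order. It also covers every path that does not forget, whatever conditional rate is used. Finally, we prove that travel forms a strict hierarchy. For every $\alpha\in[1,2)$, some distribution on $N$ bits needs $\Theta(N^\alpha)$ token jumps along the best flow that a polynomial-size network can follow.

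## 1 INTRODUCTION

A diffusion model is specified by a Markov process that corrupts the data. Discrete flow matching needs only a probability path from noise to data (Campbell et al., 2024; Gat et al., 2024). Shaul et al. (2025) used this freedom to define paths from a metric on the codebook, and large visual generators are now built on them. It has remained unclear whether the extra freedom adds modeling power, or whether a well-chosen diffusion could always do as well.

The travel-optimal sampler (Anonymous, 2027) sharpens this question. That work credits metric paths with the ability to revise tokens, and then removes as much movement as the path permits, because movement causes discretization error. A masked model moves each token only once. Is any further travel ever necessary?

With an arbitrarily large network it is not, since every path then generates every distribution. We therefore ask for networks of polynomial size, and compare paths by whether such a network can follow them. In this setting a detour can be indispensable. The generator first reveals some variables as a scaffold and uses them to produce others. It then erases the scaffold and later rebuilds it with different values. A diffusion cannot do this, because its state only gains information about the data.

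We show that metric paths can. A simple geometric condition makes the path forget (Proposition 1), and any forgetting path can carry out the detour (Theorem 1). On the same distribution, every process that does not forget fails (Theorem 2). To our knowledge, this is the first superpolynomial separation of discrete flows from all tokenwise diffusions at once. Chaining detours then shows that the least travel an efficient model can achieve ranges from linear to nearly quadratic in the sequence length (Theorem 3).

## 2 PRELIMINARIES

### 2.1 Tokenwise processes and samplers

Let $A\sim p_1$ be a clean sequence in $[S]^N$. A *tokenwise process* is a sequence of states $X_0,\dots,X_K$, each with $N$ coordinates taking values in finite sets. The state $X_0$ is constant, $X_K=A$, and for every value of $A$,

$$\Pr(X_{k+1}=x'\mid X_0,\dots,X_k,A)=\prod_{i=1}^N Q_k^i(x'^i\mid X_k,A^i). \tag{1}$$

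The first step draws the source noise. The process is a *flow* if $Q_k^i$ depends on $X_k$ only through $X_k^i$. The *path* of a flow is the family of channels $W_k^i$ from $A^i$ to $X_k^i$. Different kernels with the same path correspond to different conditional rates, including those with corrector or remasking terms. The *travel* of a flow is

$$\mathcal T=\sum_{k,i}\Pr(X_{k+1}^i\ne X_k^i). \tag{2}$$

On a fixed finite alphabet, the expected distance traveled in any metric is within constant factors of (2).

At generation time $A$ is unavailable. The ideal generator is the *marginal chain* $\mathbb P$, the Markov chain with transitions $\Pr(X_{k+1}=x'\mid X_k=x)$. It is the finite-step form of the posterior-averaged rate. Each pair $(X_k,X_{k+1})$ has the same law under $\mathbb P$ as in the process, so $\mathbb P$ ends at $p_1$.

A *sampler* is a Markov chain from $X_0$ that draws the coordinates of $X_{k+1}$ independently given $X_k$. We write $\widehat{\mathbb P}$ for its law. The *overlap* of two laws is one minus their total variation distance, and we measure a sampler by

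$$\gamma=1-\mathrm{TV}(\mathbb P,\widehat{\mathbb P}). \tag{3}$$

### 2.2 Metric paths

A codebook consists of distinct points $e_1,\dots,e_S\in\mathbb R^m$ with $S\ge2$. Let $d(a,b)=\|e_a-e_b\|^2$, with smallest and largest nonzero values $d_{\min}$ and $d_{\max}$. The metric path passes every token through the channel

$$W_\beta(a,b)=\frac{e^{-\beta d(a,b)}}{\zeta_\beta(a)},\qquad \zeta_\beta(a)=\sum_{b'}e^{-\beta d(a,b')}, \tag{4}$$

as $\beta$ runs from $0$ to $\infty$, with $W_\infty=I$. Its *denoiser* returns the posterior law of each $A^i$ given the noisy sequence. We use $\beta$ as time. The kinetic-optimal and exact travel-optimal rates then have jump intensity at most $d_{\max}$ (Anonymous, 2027, Appendix C.5).

## 3 PROBLEM AND MOTIVATION

### 3.1 Sampling under a polynomial network budget

The codebook is fixed, and everything else is indexed by a growing parameter $n$. A randomized map is *efficient* if circuits of size $\mathrm{poly}(n)$ compute it to total variation error $2^{-n}$ on every input. A process is efficient if its trajectory can be drawn efficiently from $A$. A sampler is efficient if its coordinate updates are. A quantity is *negligible* if it is $n^{-\omega(1)}$, and "with high probability" means except with negligible probability.

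**Assumption 1 (One-way permutations).** *There are permutations $f$ of $\{0,1\}^n$, computed by polynomial-size circuits, such that every efficient map recovers a uniform $s$ from $f(s)$ with negligible probability.*

We compare trajectories in (3) because training fits the transitions of $\mathbb P$. For a diffusion, $\mathrm{KL}(\mathbb P\|\widehat{\mathbb P})$ is exactly the expected negative ELBO minus the entropy of $p_1$. Comparing only outputs would let a network ignore its training objective and use the noise as a seed for some other algorithm, as Montanari & Vu (2025) point out.

### 3.2 Paths that forget

A channel $W'$ is *less noisy* than $W$ if $I(U;X')\ge I(U;X)$ for every finite variable $U$ jointly distributed with the input, where $X'$ and $X$ are the two outputs (Körner & Marton, 1977). A path *forgets* if, in some coordinate, a later channel fails to be less noisy than an earlier one.

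We call a tokenwise process *monotone* if it satisfies either of the following conditions.

- **(M1)** It keeps its history: the law of $X_k$ given $X_{k+1}$ and $A=a$ does not depend on $a$.
- **(M2)** It is a flow whose path does not forget.

A *diffusion* is a process obtained by running an independent Markov noising chain on each clean token. The chains may depend on position and time. This includes masked and uniform noise, and Gaussian noise on token embeddings at finite precision. Diffusions satisfy both conditions. Condition (M1) also covers autoregression in any adaptive order, and any process whose state records its whole past. Condition (M2) also covers every choice of conditional rate on the path of a diffusion, however much travel that rate adds.

## 4 GENERATION BY DETOURS

### 4.1 Locks

Our building block stores a string $s$ so that tokenwise observation must reveal a label $y$ before it reveals $s$. Let $y\in\mathbb F_2^{\ell}$ and $s\in\mathbb F_2^{\ell'}$ with $\ell,\ell'\ge n$. Set $\theta=2^{-220}$ and $M=(\ell+\ell')/\theta^2$. Fix binary matrices $G$ and $H$ with $M$ rows such that

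$$0.45M\le \mathrm{weight}(Gy+H\eta)\le0.55M\qquad\text{for all }(y,\eta)\neq0. \tag{5}$$

Random matrices violate (5) with probability at most $2^{\ell+\ell'+1}e^{-M/200}<1$, by Hoeffding's inequality. The *lock* with *label* $y$ and *content* $s$ consists of a *body* $B$ and a *tail* $C$,

$$B=Gy+\xi,\qquad C=s+H^\top B, \tag{6}$$

where the bits of $\xi$ are independent Bernoulli$(1/100)$. The content is easily read from $(B,C)$.

### 4.2 A distribution that needs a scaffold

Let $r\ge2$ be even and at most polynomial in $n$. Draw independent uniform *secrets* $s_1,\dots,s_r\in\{0,1\}^n$ and put $y_j=f(s_j)$. The distribution $\mathcal D_r$ is the law of the bit string $w$ that consists of a plain copy $P=(y_2,y_4,\dots,y_r)$ and the following locks $L_j=(B_j,C_j)$, with independent noise.

| Lock | Label | Content |
|---|---|---|
| $L_0$ | $y_2,y_4,\dots,y_r$ | $s_1,s_3,\dots,s_{r-1}$ |
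| $L_j$, $j$ odd | $y_{j-1},y_j$ (omit $y_0$) | $s_j$ |
| $L_j$, $j\ge2$ even | $y_{j-1}$ | $s_j$ |

The length of $w$ is $N_0=\Theta(rn)$.

Consider $r=2$. Opening $L_1$ or $L_2$ reveals $f(s_1)$, so $s_1$ must first be obtained from $L_0$. Opening $L_0$, however, reveals $f(s_2)$ before $s_2$ has been chosen. The way out is to copy $s_1$ into $L_1$, erase $L_0$ and $P$, choose $s_2$, and rebuild what was erased.

To state this in general, call $P$, the bodies and the tails *regions*. A *move* passes, in either direction, between a set $\mathcal V$ of regions and the set $\mathcal V\cup\{R\}$. During the move, the regions in $\mathcal V$ are *visible*, $R$ is *active*, and the others are *hidden*. The move is *easy* if, given the visible bits, the active bits are independent with efficiently computable probabilities.

**Lemma 1 (The detour).** *For $\mathcal D_r$, a sequence of $5r+3$ easy moves leads from the empty set to the set of all regions.*

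### 4.3 Realizing the detour on a metric path

A metric path treats all positions alike, and each token concentrates steadily on its target. It can nevertheless forget.

**Proposition 1 (Large codebooks forget).** *The metric path forgets if some codes $a,b,c$ satisfy*

$$d(a,c)>d(a,b)+2d(b,c). \tag{7}$$

*Every codebook with more than $3^m$ codes in $\mathbb R^m$ contains such a triple.*

Three equally spaced points on a line satisfy (7). Hence every scalar-quantization grid with three such levels forgets, as does every codebook of $16{,}384$ codes in dimension $8$. The threshold cannot be lowered below $2^m$, since the path on $\{0,1\}^m$ is a bit-flip diffusion.

Any amount of forgetting can be amplified into an arbitrary visibility schedule.

**Lemma 2 (Programming visibility).** *Suppose the metric path forgets. Then there are finite $\tau<\tau'$ with the following property. For all disjoint nonempty compact sets $T_{\rm vis}\subseteq[\tau,\infty]$ and $T_{\rm hid}\subseteq[0,\tau']$, there is an efficient randomized code of one bit into $\mathrm{poly}(n)$ tokens. Its two output laws under $W_\beta$ are at total variation distance*

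$$\ge1-2^{-n}\ \text{ for }\beta\in T_{\rm vis},\qquad \le2^{-n}\ \text{ for }\beta\in T_{\rm hid}.$$

*Its likelihoods, and the posteriors of its tokens under any prior on the bit, are efficiently computable.*

An *encoding* of $\mathcal D_r$ replaces each bit of $w$, independently, by an efficiently sampled block of tokens. Either value of the bit must be efficiently recoverable from its block with high probability. The distribution $\mathcal D_r$ is an encoding of itself.

**Theorem 1 (Forgetting metric paths succeed).** *Fix a codebook whose metric path forgets. There is an encoding $p_1$ of $\mathcal D_2$ on $[S]^N$, with $N=\mathrm{poly}(n)$, such that:*

1. *For every $\beta$, a circuit of size $\mathrm{poly}(n)$ computes the denoiser with expected total variation error $O(N2^{-n})$ in each coordinate. Both bounds are uniform in $\beta$.*
2. *Take any conditional rate of bounded intensity that generates the path, and any inverse polynomial $\varepsilon$. On a grid of polynomial size, the resulting flow has an efficient sampler with $\gamma\ge1-\varepsilon$. In particular, its output is within $\varepsilon$ of $p_1$.*

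## 5 THEORETICAL ANALYSIS

We now show that the detour cannot be avoided. The results of this section use Assumption 1. All proofs are in Appendix B.

**Theorem 2 (Monotone processes fail).** *Let $p_1$ be any encoding of $\mathcal D_2$. For every efficient monotone process and every efficient sampler, $\gamma$ is negligible.*

To see why, stop the process when a lock first comes close to opening. Some $f(s_j)$ is then determined, while all contents are still masked. A monotone process never releases this value, so a sampler that completes the trajectory inverts $f$. For autoregression in a fixed order, the trajectory is equivalent to the output, so the output itself has negligible overlap with $p_1$.

Theorems 1 and 2 give an exact criterion: **a metric path can efficiently generate some encoding of $\mathcal D_2$, in the sense of (3), if and only if it forgets.** Independent copies turn the separation into a nearly linear gap in training loss.

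**Corollary 1 (ELBO gap).** *Fix $\delta>0$ and a codebook whose path forgets. There are distributions on $[S]^N$ that satisfy both conclusions of Theorem 1 and have the following property. For every efficient diffusion with an efficient sampler, the expected negative ELBO exceeds the entropy by at least $N^{1-\delta}$ for large $n$.*

Our last result counts the detours. It allows arbitrary paths, alphabets and conditional rates, all of which may depend on the position.

**Theorem 3 (Travel hierarchy).** *Let $p_1=\mathcal D_r$, so that $N=\Theta(rn)$.*

1. *Some efficient flow with travel $O(rN)$ has an efficient sampler with $\gamma=1$.*
2. *Every efficient flow that has an efficient sampler with $\gamma\ge1/2$ has travel $\Omega(rN)$.*

*The implied constants are absolute.*

Taking $r\asymp n^{(\alpha-1)/(2-\alpha)}$ gives optimal travel $\Theta(N^\alpha)$ for any $\alpha\in[1,2)$. An unbounded network generates each of these distributions with $N$ jumps. At every level of the hierarchy, therefore, a constant factor more travel replaces a superpolynomial network by a polynomial one.

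## 6 CONCLUSION

We have separated two kinds of movement in discrete flows. Travel added by the rate on a monotone path cannot generate our distributions. Travel built into a forgetting path can, and nearly $N$ revisions per token may be needed. Minimizing travel over rates thus preserves the advantage proved here, while minimizing it over paths can destroy it.

The distributions are constructed, and the polynomial in Theorem 1 depends on the codebook and may be large. We make no claim that natural images behave this way. The lower bounds concern tokenwise noise and do not cover diffusion after a global encoder. Whether the hierarchy continues beyond quadratic travel remains open.

## A RELATED WORK

**Hardness of denoising.** Computational barriers are known for autoregression (Lin et al., 2021), for Gaussian diffusion (Ghio et al., 2024; Montanari & Vu, 2025), and for masked diffusion (Kim et al., 2025). Gupta et al. (2024) derive hardness of posterior sampling from one-way functions. These results concern particular observation models. Theorem 2 rules out all monotone tokenwise processes with one distribution, which a metric path nevertheless generates. The idea of restarting a sampler from an observation appears in the reduction of Montanari & Vu. For a flow, such a restart need not sample the posterior, so our proof must track what the path retains.

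**The value of revision.** Jiang et al. (2025), Yang et al. (2025) and arXiv:2612.19053 show that revision saves workspace or sequential steps over masked generation. There the intermediate states may hold arbitrary computation. Here they must be tokenwise corruptions of the data, as in flow matching, and the competitors include uniform and Gaussian diffusion, which also revise. Bravyi et al. (2022) avoid hard marginals in quantum simulation by resampling along a sequence of distributions that are not nested. Our detour is similar in spirit.

**Tools.** Masking with parities goes back to Wyner (1975). Alternating repetition with XOR sharing is the polarization method of Sahai & Vadhan (2003). The criterion for the less noisy order in B.2 is due to van Dijk (1997) and Makur & Polyanskiy (2018). The volume argument in Proposition 1 adapts that of Danzer & Grünbaum (1962).

## B PROOFS

All estimates are for sufficiently large $n$.

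### B.1 Proof of Lemma 1

Let $\mathcal V_j=\{B_1,C_1,\dots,B_j,C_j\}$. These regions efficiently determine $s_1,\dots,s_j$ and are independent of the later secrets.

From any $\mathcal V_j$, adding $P$, $B_0$ and $C_0$ in this order takes three easy moves. The entries of $P$ with index at most $j$ are determined, and the others are uniform because $f$ is a permutation. Given $P$, the body $B_0$ is a known codeword plus independent noise. Given these, the entries of $C_0$ that mask known secrets are determined, and the others are uniform. The reverse moves are easy by definition.

For even $j<r$, we pass from $\mathcal V_j$ to $\mathcal V_{j+2}$ in ten moves.

1. Add $P,B_0,C_0$. The secret $s_{j+1}$ is now known.
2. Add $B_{j+1}$, whose label is known, and $C_{j+1}$, which is determined.
3. Remove $C_0,B_0,P$, reaching $\mathcal V_{j+1}$.
4. Add $B_{j+2}$, whose label is known, and $C_{j+2}$, which is uniform.

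Finally, add $P,B_0,C_0$ to $\mathcal V_r$. □

### B.2 Proof of Proposition 1

**A criterion.** For a row vector $v$ and a probability vector $\mu$, let

$$\chi_\beta(v,\mu)=\sum_x\frac{(vW_\beta)(x)^2}{(\mu W_\beta)(x)}.$$

Write $\beta\rhd\beta'$ if $\chi_\beta(v,\mu)>\chi_{\beta'}(v,\mu)$ for some $v$ and some $\mu>0$. Subtracting $(\sum_av_a)\mu$ from $v$ lowers both sides equally, so $v$ may be taken to sum to zero. For finite $\beta,\beta'$, a point mass $\mu$ also suffices, by continuity.

The relation $\beta\rhd\beta'$ holds exactly when $W_{\beta'}$ is not less noisy than $W_\beta$. Indeed, let $\psi(\mu)=\mathcal H(\mu W_{\beta'})-\mathcal H(\mu W_\beta)$, where $\mathcal H$ is entropy in nats. If $\mu_U$ is the input law given $U$, the difference of the two mutual informations is $\psi(\mathbb E\mu_U)-\mathbb E\psi(\mu_U)$. So $W_{\beta'}$ is less noisy exactly when $\psi$ is concave. The second derivative of $\psi$ along a zero-sum $v$ is $\chi_\beta-\chi_{\beta'}$.

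**A triple forces forgetting.** Fix $a$ from a triple satisfying (7). Among the pairs $(b,c)$ satisfying (7) with this $a$, choose one with least $d(b,c)$.

Give a step $x\to x'$ length $d(x,x')$ if $x\ne x'$, and length $d_{\min}$ otherwise. Every walk from $b$ to $c$ with at least two steps is longer than $d(b,c)$. If one were not, telescoping $d(a,c)-d(a,b)$ along it would give a step satisfying (7) with smaller length, contrary to our choice.

Put $E=W_\beta-I$ and $F=W_{\beta-1}-W_\beta$. As $\beta\to\infty$, each entry of either matrix is $O(e^{-\beta\cdot\text{length}})$, and $W_\beta$ is invertible. Expand $W_\beta^{-1}F=F+\sum_{l\ge1}(-E)^lF$ into walks. Only finitely many walks have length below any given bound, and the tail of the series is geometric. Hence

$$(W_\beta^{-1}W_{\beta-1})(b,c)=(W_\beta^{-1}F)(b,c)=\big(e^{d(b,c)}-1+o(1)\big)e^{-\beta d(b,c)}.$$

For $v=\delta_bW_\beta^{-1}$, keeping only the term $x=c$ in the second sum gives

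$$\chi_\beta(v,\delta_a)=\frac1{W_\beta(a,b)}\le Se^{\beta d(a,b)},\qquad \chi_{\beta-1}(v,\delta_a)=\Omega\big(e^{\beta(d(a,c)-2d(b,c))}\big).$$

By (7), $\beta-1\rhd\beta$ for large $\beta$, so the path forgets.

**Existence of a triple.** If (7) always fails, expanding the squares gives

$$\langle e_a-e_c,\,e_b-e_c\rangle\le\tfrac32\|e_b-e_c\|^2\qquad\text{for all }a,b,c.$$

Let $\mathcal C$ be the convex hull of the codebook, of dimension $m'\le m$. The inequality says that $e_c+\frac13(\mathcal C-e_c)$ lies in the Voronoi cell of $e_c$. These $S$ subsets of $\mathcal C$ therefore have disjoint relative interiors. Comparing volumes gives $S\le3^{m'}$. □

### B.3 Proof of Lemma 2

**Step 1: a later time always sees something new.** We claim that $\beta\rhd\beta'$ whenever $\beta'<\beta$. For $\beta=\infty$ this holds because $W_{\beta'}$ is not noiseless.

For finite $\beta$, let $\Gamma_\beta=(e^{-\beta d(a,b)})_{a,b}$. This Gaussian kernel matrix has unit diagonal and is positive definite for $\beta>0$. The quadratic form $\chi_\beta(\cdot,\delta_a)$ has determinant $\det(W_\beta)^2/\prod_xW_\beta(a,x)$. The product of these determinants over $a$ is

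$$\det(\Gamma_\beta)^{2S}\;\prod_a\zeta_\beta(a)^{-S}\;\exp\Big(\beta\sum_{a,x}d(a,x)\Big). \tag{8}$$

Oppenheim's inequality states that $\det(U\circ V)\ge\det(U)\prod_iV_{ii}$ for positive semidefinite $U,V$, where $\circ$ is the entrywise product. Since $\Gamma_\beta=\Gamma_{\beta'}\circ\Gamma_{\beta-\beta'}$, the determinant of $\Gamma_\beta$ is nondecreasing. Thus (8) is strictly increasing. So $\chi_\beta(\cdot,\delta_a)\le\chi_{\beta'}(\cdot,\delta_a)$ cannot hold for every $a$, which proves the claim.

**Step 2: choice of the interval.** Since the path forgets, some smooth function $\beta\mapsto\chi_\beta(v,\mu)$ fails to be nondecreasing. It is then strictly decreasing on some interval $[\tau,\tau']$. Together with Step 1, this gives $\beta\rhd\beta'$ for all $\beta\in T_{\rm vis}$ and $\beta'\in T_{\rm hid}$.

**Step 3: one pair of times.** We use two operations on codes.

*Repetition* encodes the same bit independently several times. The distance between the two output laws then lies between the maximum and the sum of the individual distances.

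*Sharing* splits the bit into $q$ uniform shares whose XOR is the bit, and encodes each share. The distances then multiply, because the difference of the two laws is $2^{1-q}$ times the tensor product of the individual differences.

Fix $\beta\rhd\beta'$ with witnesses $v$ and $\mu$, where $v$ sums to zero. Put $\nu=\mu+\epsilon v$. For $t\in\{\beta,\beta'\}$, the affinity

$$\rho_t=\sum_x\sqrt{(\mu W_t)(x)\,(\nu W_t)(x)}$$

equals $1-\epsilon^2\chi_t(v,\mu)/8+O(\epsilon^3)$. Fix $\epsilon$ small enough that $\nu>0$ and $\rho_\beta<\rho_{\beta'}$. By continuity on $[0,\infty]$, there are constants $c,\delta>0$ and neighborhoods $U\ni\beta$ and $U'\ni\beta'$ such that

$$\rho_t^2\le e^{-c-\delta}\ \text{ on }U,\qquad \rho_t^2\ge e^{-c+2\delta}\ \text{ on }U'.$$

Encode $0$ by $\mu\otimes\nu$ and $1$ by $\nu\otimes\mu$, and repeat $l=\lceil\delta^{-1}\log(16n)\rceil$ times. The overlap of the two output laws equals $\rho_t^{2l}\,\mathbb Ee^{-|\Sigma|/2}$. Here $\Sigma$ is their log-likelihood ratio, and the expectation is under their normalized geometric mean.

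Under that law, $\Sigma$ is a sum of $l$ independent symmetric terms, each bounded by $2\max_a|\log(\nu_a/\mu_a)|$. Jensen's inequality gives $e^{-O(\sqrt l)}\le\mathbb Ee^{-|\Sigma|/2}\le1$. So the overlap is at most $e^{-cl}/(16n)$ on $U$ and at least $16ne^{-cl}$ on $U'$.

Now share among $\lceil e^{cl}\rceil=\mathrm{poly}(n)$ copies of this code. The overlap becomes at most $1/8$ on $U$, and the distance becomes at most $e^{-16n}$ on $U'$. Then repeat $2n$ times. By Cauchy–Schwarz, overlap at most $1/8$ implies affinity at most $1/2$. Affinity is multiplicative and bounds overlap from above. Hence the overlap on $U$ and the distance on $U'$ are now both at most $4^{-n}$.

**Step 4: all times.** For fixed $\beta\in T_{\rm vis}$, cover $T_{\rm hid}$ by finitely many sets $U'$ and share the bit among their codes. The result has distance at most $4^{-n}$ on $T_{\rm hid}$, and overlap $O(4^{-n})$ on a neighborhood of $\beta$. Cover $T_{\rm vis}$ by finitely many such neighborhoods and repeat the bit with their codes. The covers do not depend on $n$, so the required bounds follow.

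The code is a tree of polynomial size whose nodes copy or share a bit. Belief propagation on this tree computes its likelihoods and posteriors. The likelihoods $\mu W_\beta$ and $\nu W_\beta$ at the leaves are bounded below uniformly in $\beta$, so polynomial precision suffices. □

### B.4 Proof of Theorem 1

**The encoding.** Lemma 1 gives 13 moves for $r=2$. Divide $[\tau,\tau']$ into 13 equal closed slots, one for each move. Extend the first slot to $0$ and the last to $\infty$.

For each region, let $T_{\rm vis}$ consist of $\infty$ and the slots where it is visible. Let $T_{\rm hid}$ consist of the slots where it is hidden. These sets are disjoint, because an active slot separates any visible slot from any hidden one. Nothing is visible in the first move or hidden in the last, so Lemma 2 applies.

Split each bit of the region into two XOR shares, and encode each share with the resulting code. Since $\infty\in T_{\rm vis}$, this is an encoding of $\mathcal D_2$.

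**The denoiser.** Fix $\beta$, a slot containing it, and a position $i$. Let $X$ be the noisy sequence and $w_{\mathcal V}$ the visible bits.

Consider a modified experiment. For each hidden share, except the one containing position $i$ if there is one, replace its noisy block by an independent output for the value $0$. This changes the law of $(w_{\mathcal V},X,A^i)$ by $O(N2^{-n})$.

In the modified experiment, the law of $A^i$ given $(w_{\mathcal V},X)$ is efficiently computable. If $i$ is hidden, its share is uniform and independent of $w$ and of all other blocks. We therefore use its own block with a uniform prior. Otherwise, its bit has a computable prior given $w_{\mathcal V}$ and is conditionally independent of the other visible and active bits. We then use the two blocks of that bit with this prior.

The denoiser applies this formula with $w_{\mathcal V}$ estimated by likelihood tests, which err with probability $O(N2^{-n})$. If $\widehat A^i$ is drawn from its output, then $(X,\widehat A^i)$ and $(X,A^i)$ are at distance $O(N2^{-n})$. This distance is the expected error in part 1.

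**The sampler.** Let $\Lambda$ bound the intensity. Observe the conditional chain at $\beta=0,h,2h,\dots,n$, with a constant state before and $A$ after. Each conditional kernel between grid points has the form $(1-\Lambda h)I+\Lambda h\widetilde Q$. Thus each coordinate is activated independently with probability $\Lambda h$, and only activated coordinates can move.

In each coordinate, the sampler draws a clean token from the denoiser and applies the corresponding kernel. Give the sampler and the marginal chain the same activations. When only one coordinate is activated, their steps differ only through the denoiser error. The expected distance between their steps is therefore at most

$$(N\Lambda h)^2+N\Lambda h\cdot O(N2^{-n}).$$

In the last step the sampler keeps its state, at a cost of at most $NSe^{-nd_{\min}}$. Summing over the steps gives $1-\gamma\le nN^2\Lambda^2h$ plus a negligible term. An inverse polynomial $h$ completes the proof. □

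### B.5 Locks under tokenwise observation

Let $p_1$ be an encoding of $\mathcal D_r$. Let $\sigma_j(A)$ be the result of decoding the bits of $L_j$ and reading its content. This map is efficient and equals $s_j$ with high probability.

An *observation* is a finite variable $Z$ produced from $w$ by a channel, defined on all of $\{0,1\}^{N_0}$, of the form

$$\Pr(Z=z\mid w)=g(z)\prod_i\lambda_i(z,w_i),\qquad \lambda_i(z,0)+\lambda_i(z,1)=1. \tag{9}$$

Define the uncertainty of bit $i$ and of lock $L$ by

$$u_i(z)=2\min_b\lambda_i(z,b),\qquad \kappa_L(z)=\min_{\eta\ne0}\frac1M\sum_{i\in D_\eta}u_i(z),$$

where $D_\eta$ is the support of $H\eta$ in the body of $L$.

The secret $s_j$ is *sealed* at $z$ if every lock containing it has $\kappa_L\ge\theta$. The value $y_j$ is *exposed* at $z$ if some lock with $y_j$ on its label has $\kappa_L\le500\theta$. Let $\hat s_j(z)$ be a most probable value of $s_j$ given $Z=z$. We never need to compute it.

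**Lemma 3.** *The probability that $y_j$ is exposed and $\hat s_j(Z)\ne s_j$ is $O(2^{-n})$.*

*Proof.* Fix a lock. Call a label $y'$ plausible if some string $B'$ within Hamming distance $M/50$ of $Gy'$ satisfies $\prod_{i\in\rm body}\lambda_i(Z,B'_i)\ge4^{-M}$.

For every $w$, we have

$$\mathbb E\Big[\prod_{i\in\rm body}\big(2\lambda_i(Z,w_i)\big)^{-1}\,\Big|\,w\Big]\le1,$$

because the product is the likelihood ratio of a uniformly random body against the true one. By Markov's and Hoeffding's inequalities, the true label is plausible except with probability $2^{-M}+e^{-M/5000}$.

Suppose $\kappa_L\le500\theta$, with the minimum attained at $\eta$. If $B'$ differs from the more likely bit at $e\ge M/100$ positions of $D_\eta$, the AM–GM inequality bounds its product by

$$(250\,\theta M/e)^e\le(2^{-205})^{M/100}<4^{-M}.$$

So the codewords of two plausible labels differ in at most $2M/100+2M/50=0.06M$ positions of $D_\eta$. By (5), distinct codewords differ in at least $(0.45+0.45-0.55)M/2$ such positions.

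The plausible label is therefore unique, and it determines $s_j$ because $f$ is injective. At most two labels contain $y_j$. On any event determined by $Z$, the estimate $\hat s_j$ does at least as well as this decoder. □

**Lemma 4.** *If $Z$ can be drawn efficiently from $w$ and $F$ is efficient, the probability that $s_j$ is sealed and $F(Z)=s_j$ is negligible.*

*Proof.* Fix all secrets and a value $z$ at which $s_j$ is sealed. By (9), the probability of $z$ factors over the locks and the plain copy. A lock with content $s$ contributes

$$\mathbb E[\lambda_{\rm body}(B)]\ \sum_x\pi(x)\,\lambda_{\rm tail}(s+x). \tag{10}$$

Here $\lambda_{\rm body}$ and $\lambda_{\rm tail}$ are the products of the factors in (9) over the two regions. The law $\pi$ is that of $H^\top B$ after the law of $B$ is reweighted by $\lambda_{\rm body}$.

After reweighting, the bits of $B$ are independent, and bit $i$ takes each value with probability at least $u_i/200$. For a lock containing $s_j$, every nontrivial Fourier coefficient of $\pi$ thus has magnitude at most

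$$\prod_{i\in D_\eta}(1-u_i/100)\le e^{-\theta M/100}.$$

Hence $|2^{\ell'}\pi(x)-1|\le2^{\ell'}e^{-\theta M/100}\le1/2$. Changing the content therefore changes (10) by a factor of at most 3.

Let $w'$ be generated like $w$, with the same labels but with $s_j$ replaced by zero in the contents. Let $Z'$ be its observation. At most two locks contain $s_j$, so the probability in the lemma is at most $9\Pr(F(Z')=s_j)$. But $Z'$ can be drawn efficiently from $f(s_j)$ alone, so Assumption 1 applies. □

Assumption 1 concerns circuits, so we may select the worst member of a family for each $n$. The bound is thus uniform over families of observations and maps with a common polynomial size bound.

**Refining a process.** Consider an efficient process that is a flow or satisfies (M1). For each step, fix an order of the coordinates. Between $X_k$ and $X_{k+1}$, insert the variables

$$(X_k,X_{k+1}^{\le i}),\qquad i=1,\dots,N.$$

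For a flow, continue with $(X_k^{>i},X_{k+1})$ for $i=1,\dots,N$. Otherwise pass directly to $X_{k+1}$. Call the resulting sequence $Z_0,Z_1,\dots$. It starts at $X_0$ and ends at $X_K$.

Each $Z_t$ has a likelihood that factors over the clean tokens. For flows this is immediate. Under (M1) it follows by induction from (1), since the likelihoods of $(X_k,X_{k+1})$ and $X_{k+1}$ are proportional. Averaging over the independent blocks of the encoding gives (9).

In both cases, at most one $u_i$ changes from $Z_t$ to $Z_{t+1}$. So every $\kappa_L$ starts at or above $0.45$ and changes by at most $1/M\le\theta$ at a time.

The variables $Z_t$ and $Z_{t+1}$ are functions of a single pair $(X_k,X_{k+1})$, so their joint law under $\mathbb P$ is the true one. Lemma 3, and Lemma 4 with $F=\sigma_j$, then show that the following hold for all $j$ and $t$ with high probability under $\mathbb P$.

- **(a)** If $y_j$ is exposed at both $Z_t$ and $Z_{t+1}$, then $\hat s_j(Z_t)=\hat s_j(Z_{t+1})$.
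- **(b)** The secret $s_j$ is not sealed at $X_K$, and $\hat s_j(X_K)=\sigma_j(X_K)$.

A trajectory has a *shortcut* at $(t,j)$ if $s_j$ is sealed at $Z_t$, $y_j$ is exposed at $Z_t$, and $\sigma_j(X_K)=\hat s_j(Z_t)$.

**Lemma 5.** *If an efficient sampler has overlap $\gamma>0$, then $\mathbb P(\text{no shortcut})\ge\gamma/4-\epsilon_n/\gamma^2$ for a negligible $\epsilon_n$.*

*Proof.* List the coordinates of the trajectory in the chosen order. Let $\Lambda_l$ be the ratio of the $\widehat{\mathbb P}$-probability to the $\mathbb P$-probability of its first $l$ entries. Under $\mathbb P$ this is a nonnegative supermartingale starting at 1.

Since $\gamma=\mathbb E\min(1,\Lambda_{KN})$, we have $\mathbb P(\Lambda_{KN}\ge\gamma/2)\ge\gamma/2$. Ville's inequality gives $\mathbb P(\max_l\Lambda_l>4/\gamma)\le\gamma/4$. So the event

$$\mathcal G=\{\Lambda_{KN}\ge\gamma/2,\ \ \max_l\Lambda_l\le4/\gamma\}$$

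has probability at least $\gamma/4$.

Let $l(t)$ be the number of entries drawn by the time $Z_t$ is formed. Let $\mathbb Q_t$ draw these entries from $\mathbb P$ and the rest from the sampler. On $\mathcal G$,

$$\mathbb Q_t/\mathbb P=\Lambda_{KN}/\Lambda_{l(t)}\ge\gamma^2/8.$$

The sampler draws coordinates independently, so it can be continued efficiently from $Z_t$ alone. Under $\mathbb Q_t$, therefore, $Z_t$ has its true law and $\sigma_j(X_K)=F(Z_t)$ for an efficient $F$.

Couple $Z_t$ with the true secrets. A shortcut at $(t,j)$ implies the event in Lemma 3 or the event in Lemma 4, so its $\mathbb Q_t$-probability is negligible. Multiplying by $8/\gamma^2$ and summing over $(t,j)$ bounds the $\mathbb P$-probability of a shortcut within $\mathcal G$. □

### B.6 Proof of Theorem 2

It suffices to show that a shortcut occurs with high probability. Lemma 5 then makes $\gamma^3$ negligible.

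**Case (M1).** Given $A$, the process is Markov, and its backward transitions do not depend on $A$. It is therefore Markov without conditioning, and its law is $\mathbb P$.

Let $t$ be the first index at which some lock has $\kappa_L<2\theta$. It exists by (b). At that index every lock has $\kappa_L\ge\theta$, so all secrets are sealed, and some $y_j$ is exposed. By Lemma 3 and a union bound over $(t,j)$, we have $\hat s_j(Z_t)=s_j=\sigma_j(X_K)$ with high probability. This is a shortcut.

**Case (M2).** In a flow, $u_i$ depends only on the coordinates that encode bit $i$. Let $\bar u_i$ be its mean when that bit is uniform. This mean is the overlap of the two conditional laws of those coordinates, so further observations cannot increase it. Define $\bar\kappa_L$ from the $\bar u_i$ as $\kappa_L$ was defined from the $u_i$.

Given the secrets, the body bits are independent and take each value with probability at least $1/100$. Their uncertainties $u_i$ are then independent, with means in $[\bar u_i/50,\,2\bar u_i]$. Hoeffding's inequality and a union bound over $\eta$ give, with high probability,

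$$\bar\kappa_L/50-\theta\le\kappa_L\le2\bar\kappa_L+\theta. \tag{11}$$

Let $k$ be the first step for which some lock $L$ has $\bar\kappa_L(X_{k+1})<200\theta$. It exists because the bits are recoverable from $X_K$. Order the coordinates of this step so that those encoding the body of $L$ come first.

While these coordinates are added, $\bar\kappa_L$ falls below $200\theta$ for the first time in this step at some $Z_t$. All locks then have $\bar\kappa\ge199\theta$. Fix $y_j$ on the label of $L$. By (11), with high probability $s_j$ is sealed at $Z_t$, and $y_j$ is exposed at both $Z_t$ and $X_{k+1}$. By Lemma 3 and Fano's inequality, $\mathcal H(s_j\mid X_{k+1})$ is negligible.

For $k'>k+1$, replace the channels $W^i_{k+1}$ by $W^i_{k'}$ one coordinate at a time. Given the other coordinates, $s_j\to A^i\to X^i$ is a Markov chain. Since the path does not forget, no replacement increases the conditional entropy of $s_j$. Thus $\mathcal H(s_j\mid X_{k'})$ is negligible. So is the error probability of $\hat s_j(X_{k'})$, which this entropy bounds.

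Consecutive states have their true joint law under $\mathbb P$. Hence, with high probability,

$$\hat s_j(Z_t)=\hat s_j(X_{k+1})=\dots=\hat s_j(X_K)=\sigma_j(X_K),$$

which is a shortcut. □

### B.7 Proof of Corollary 1

Take polynomially many independent copies of the distribution in Theorem 1, enough that their number is at least $N^{1-\delta}$ for the new length $N$. The denoiser works copy by copy, and the sampler analysis in B.4 is unchanged.

For a diffusion, the trajectories of the copies are independent under $\mathbb P$. Since the sampler factorizes, $\log(\mathbb P/\widehat{\mathbb P})$ is a sum with one term for each copy. Fix one copy and hard-wire the trajectories of the others. The sampler becomes an efficient sampler for that copy, and the conditional mean of the corresponding term is its KL divergence.

By Theorem 2 and the Bretagnolle–Huber inequality $\gamma\ge\frac12e^{-\mathrm{KL}}$, this divergence is at least 1 for large $n$. The bound is uniform, because we may choose the worst copy and trajectories for each $n$. Summing over the copies proves the claim. □

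### B.8 Proof of Theorem 3

**Upper bound.** Carry out the moves of Lemma 1 by unmasking or masking one bit per step. Since every move is easy, the marginal chain is itself an efficient sampler. Each move takes at most $N$ jumps, so $\mathcal T\le(5r+3)N$.

**Step 1: the lock $L_0$ opens and closes repeatedly.** Suppose $\gamma\ge1/2$. By Lemma 5, with $\mathbb P$-probability at least $1/9$ the trajectory satisfies (a) and (b) and has no shortcut. Fix such a trajectory.

Let $t_j$ be the last index at which $s_j$ is sealed. By (b), it is not the final index. If $y_j$ were exposed at every $t\ge t_j$, then (a) and (b) would give a shortcut. So there is $t_j'\ge t_j$ at which every lock with $y_j$ on its label has $\kappa_L>500\theta$.

Every lock containing $s_{j+1}$ has $y_j$ on its label. Thus $s_{j+1}$ is sealed at $t_j'$, and

$$t_j'\le t_{j+1}\le t_{j+1}'.$$

For even $j$, the label of $L_0$ contains $y_j$, so $\kappa_{L_0}(Z_{t_j'})>500\theta$.

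For odd $j$, one of $L_0$ and $L_j$ has uncertainty below $2\theta$ at every $t\ge t_j$. This follows from the choice of $t_j$, using the bound on increments when $t=t_j$. At $t'_j$ that lock cannot be $L_j$, whose label contains $y_j$. So $\kappa_{L_0}(Z_{t_j'})<2\theta$.

Writing $M_0=rn/\theta^2$ for the length of $B_0$, we conclude that

$$\mathbb E_{\mathbb P}\sum_t\sum_{i\in B_0}\big|u_i(Z_{t+1})-u_i(Z_t)\big|\ \ge\ \tfrac19\cdot498\,\theta\,(r-1)M_0=\Omega(rN). \tag{12}$$

**Step 2: changing uncertainty costs travel.** During step $k$, the observation of bit $i$ passes from $X=X_k^i$ to the pair $(X,X')$, and then to $X'=X_{k+1}^i$.

Suppose first that the bit is uniform. Let $\pi$ and $\pi'$ be its posterior probabilities of being 1 given $X$ and given $(X,X')$. Given $X$, the difference $\pi'-\pi$ has mean zero, has magnitude at most 1, and is constant on $\{X'=X\}$. Hence

$$\mathbb E|\pi'-\pi|\le2\Pr(X'\ne X).$$

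The same holds with $X$ and $X'$ exchanged. The uncertainty is a 2-Lipschitz function of the posterior, so its total expected change during the step is at most $8\Pr(X'\ne X)$.

Under $\mathcal D_r$, a body bit takes each value with probability between $1/100$ and $99/100$. Changing the prior therefore costs a factor of 2 on the expected change and a factor of 50 on the jump probability. Summing over $k$ and $i$, the left side of (12) is at most $800\,\mathcal T$. Thus $\mathcal T=\Omega(rN)$. □
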